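# Online Sparse Bayesian Learning of Temporally Correlated Vectors: Convergence and Exact Rate under a Lag Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the sawtooth lag form of the online sparse Bayesian learning algorithm of Joseph and Murthy, which estimates the variances of jointly sparse autoregressive vectors from noisy linear measurements. Its existing guarantee is limited to temporally uncorrelated vectors, allows the zero vector as a limit, and gives no rate. We treat the correlated case, assuming a fixed measurement matrix, known correlation coefficients, a nonsingular noise covariance, finite fourth moments, and Robbins–Monro learning rates of bounded variation. From every strictly positive initialization, the estimates converge almost surely to a single point that reproduces the autocovariance of the measurements. This holds for every smoothing lag if all entries share one correlation coefficient. Otherwise, it holds once the lag reaches a threshold that depends only on the set of coefficients, and some such threshold is necessary. When the variances are identifiable, the limit is the true vector, and each off-support estimate is asymptotic to a positive constant divided by the square root of the accumulated learning rate. With the original learning rate $1/l$, these errors have exact order $1/\sqrt{\log l}$.**

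***Index Terms*—Sparse Bayesian learning, online expectation-maximization, Kalman smoothing, stochastic approximation.**

## I. Introduction

Sparse Bayesian learning (SBL) recovers vectors with a common support by first estimating the variance of each entry [2]. When the vectors are temporally correlated, as in wireless channel tracking, the variances can be estimated by expectation-maximization (EM) with a Kalman smoother [3]. Joseph and Murthy [1] turned this procedure into an online algorithm that makes one update per block of measurements and has a bounded delay.

The main theorem of [1] concerns uncorrelated vectors. It states that the estimates approach either the zero vector or the set of minimizers of the limiting SBL cost. Convergence for correlated vectors is left open there, the zero limit is ruled out only by experiment, and the rate is estimated by curve fitting. We know of no later analysis of this recursion.

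Several neighboring problems have been studied. Support recovery by offline likelihood maximization is analyzed in [4], [5]. Rates for the batch SBL iteration in a denoising model are derived in [6], and the slowness of EM in over-specified mixtures is explained in [7]. The theory of online EM establishes convergence to stationary points for independent data [8], and for hidden Markov models processed in growing blocks [9]. EM is also related to mirror descent [10]. Stochastic mirror descent converges under variational coherence [11], but the barrier relevant here makes the Bregman distance to a sparse solution infinite. For convex objectives, this obstacle is handled in [12], [13].

These results do not cover the correlated algorithm. A smoother with finite lag does not compute the gradient of the likelihood, the Kalman filter remembers all past estimates, and the target lies on the boundary of the parameter set. Our contributions, under assumptions (A1)–(A3) of Section III, are as follows:

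- *Global Convergence:* Strictly positive initializations lead almost surely to a single limit with the correct autocovariance. No condition on the lag is needed for a common correlation coefficient. In general, the required lag is independent of the measurement matrix, the dimensions, the sparsity level and the signal-to-noise ratio.
- *Exact Rate:* Under the same lag condition, we find the rate and the leading constant of every vanishing entry. With identifiability, all moments finite and power-law learning rates, we do so for the whole error vector.
- *Necessity of a Lag Condition:* With $2\Delta+2$ or more distinct correlation coefficients, the algorithm with lag $\Delta$ can fail almost surely on an identifiable model.

We borrow several standard tools: exponential conjugation [14], the Poisson equation method [15], the almost-supermartingale argument [16], and Opial's way of identifying a limit [17]. Shifting the comparison point away from the boundary appears in [12], [13], and the link between barrier flows and central paths appears in [18]. The new ingredients are a positivity property of the finite-lag mean field and a moving comparison point that yields convergence and the exact rate together.

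*Notation:* The $i$th entry of $u$ is $u[i]$, and $u[F]$ is its restriction to an index set $F$. We write $\Gamma=\mathrm{Diag}\{\gamma\}$, with matching subscripts. Reciprocals and logarithms of vectors are entrywise. The symbols $\otimes$, $\odot$ and $\circ$ denote the Kronecker, Khatri–Rao and Hadamard products. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. Positive constants $c,C$ may change between lines, and $0^0=1$.

## II. Problem Setup and Background

The measurements follow
$$y_k=Ax_k+w_k,\qquad x_k=Dx_{k-1}+z_k,\qquad x_0=0. \tag{1}$$
The matrix $A\in\mathbb R^{m\times N}$ has columns $a_i$, and $D=\mathrm{Diag}\{d_1,\dots,d_N\}$ with $d_i\in[0,1)$. Both are known, as is the covariance $R\succ0$ of $w_k$. The covariance of $z_k$ is $(I-D^2)\Gamma_{\rm opt}$, where $\gamma_{\rm opt}\in\mathbb R^N_+$ is unknown. Let $\mathcal D$ be the set of distinct values of the $d_i$, and let $\rho=\max\mathcal D$.

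### A. The Online Algorithm

Fix a lag $\Delta\ge0$ and a block size $1\le\bar\Delta\le\Delta+1$. Put $k_l=(l-1)\bar\Delta$ and $n_l=k_l+\Delta+1$. Block $l$ consists of the times $k_l<k\le k_{l+1}$. The sawtooth lag scheme is
$$\gamma_l=\gamma_{l-1}+\frac{b_l}{\bar\Delta}\sum_{k=k_l+1}^{k_{l+1}}\mathrm{Diag}\big\{(I-D^2)^{-1}T_{k|n_l}-\Gamma_{l-1}\big\}. \tag{2}$$
The learning rate $b_l=1/l$ gives [1, Eq. (22)].

Here $T_{k|n_l}$ is the conditional second moment of $z_k$ given $y_1,\dots,y_{n_l}$ in a Gaussian working model. In that model, the covariance of $z_k$ is $(I-D^2)\Gamma_{r-1}$ in each earlier block $r<l$, and $(I-D^2)\Gamma_{l-1}$ for $k>k_l$. This is what the Kalman smoother computes when it starts from the filter state saved at time $k_l$.

In [1], the first sample is given prior covariance $\Gamma_0$. That convention changes only the first update and the variance attached to time 1, and does not affect our arguments.

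### B. The Solution Set

Define
$$G_d(u)=\sum_{i:\,d_i=d}u[i]\,a_ia_i^{\mathsf T},\qquad \mathcal K=\{u: G_d(u)=0\ \ \forall d\in\mathcal D\},\qquad \mathcal S=(\gamma_{\rm opt}+\mathcal K)\cap\mathbb R_+^N .$$
The stationary autocovariance of $Ax_k$ at lag $j$ is $\sum_d d^{|j|}G_d(\gamma_{\rm opt})$, and the sequences $(d^{|j|})_j$ are linearly independent. So $\mathcal S$ consists exactly of the variance vectors with the correct autocovariance.

We call the model *identifiable* if $\mathcal S=\{\gamma_{\rm opt}\}$. The condition $\mathrm{Rank}\{A\odot A\}=N$ of [1] is sufficient for this.

Let $F$ be the union of the supports of the points of $\mathcal S$, and let $Z$ be its complement. By convexity, some point of $\mathcal S$ has support $F$. Let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$.

### C. The Mean Field

At update $l$, we index time $n_l-j$ by its *age* $j\ge0$. Block $l$ has ages $\mathcal T=\{\Delta-\bar\Delta+1,\dots,\Delta\}$. Let
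$$\beta_{d,\tau}[j]=\sqrt{1-d^2}\,d^{\tau-j}\,1_{\{j\le\tau\}},\qquad \phi_{i,\tau}=\beta_{d_i,\tau}\otimes a_i\in\ell^2(\mathbb N_0;\mathbb R^m).$$
Thus $\phi_{i,\tau}$ is the response of the measurements to a normalized innovation of age $\tau$ in entry $i$. With $\Omega_d=[d^{|j-j'|}]_{j,j'\ge0}$, the stationary covariance operator is
$$\Sigma(\gamma)=I\otimes R+\sum_{i,\tau}\gamma[i]\,\phi_{i,\tau}\phi_{i,\tau}^{\mathsf T}=I\otimes R+\sum_d\Omega_d\otimes G_d(\gamma).$$
Define
$$M(\gamma)[i,i']=\frac1{\bar\Delta}\sum_{\tau\in\mathcal T}\sum_{\tau'\ge0}\big(\phi_{i,\tau}^{\mathsf T}\Sigma(\gamma)^{-1}\phi_{i',\tau'}\big)^2,\qquad h(\gamma)=M(\gamma)(\gamma-\gamma_{\rm opt}),$$
and put $M_*=M(\gamma_{\rm opt})$. The matrix $M(\gamma)$ need not be symmetric. Writing $\Sigma=\Sigma(\gamma)$ and $\Sigma_*=\Sigma(\gamma_{\rm opt})$, we have
$$h(\gamma)[i]=\frac1{\bar\Delta}\sum_{\tau\in\mathcal T}\phi_{i,\tau}^{\mathsf T}\Sigma^{-1}(\Sigma-\Sigma_*)\Sigma^{-1}\phi_{i,\tau}. \tag{3}$$

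## III. Convergence Analysis

We work under the following assumptions.

(A1) The pairs $\epsilon_k=(z_k,w_k)$ are i.i.d., with zero mean, finite fourth moments, the covariances stated above, and $\mathbb E\{z_kw_k^{\mathsf T}\}=0$.

(A2) All entries of $\gamma_0$ are positive. It may depend on $y_1,\dots,y_{\Delta+1}$.

(A3) The deterministic learning rates satisfy $0\le b_l\le1$, $\sum b_l=\infty$, $\sum b_l^2<\infty$ and $\sum|b_{l+1}-b_l|<\infty$.

Gaussianity is not required, and fourth moments are also needed in the martingale step of [1]. We put $t_l=b_1+\dots+b_l$. One conclusion uses a further assumption.

(A4) All moments of $\epsilon_k$ are finite, and $b_l=l^{-\alpha}$ with $1/2<\alpha\le1$.

The first proposition shows that the mean field is positive in a suitable sense, even though it need not be a gradient.

**Proposition 1.** *There are $\Delta_0(\mathcal D)<\infty$ and $c>0$, depending only on $\mathcal D$, with $\Delta_0(\mathcal D)=0$ when $|\mathcal D|=1$, such that the following holds. If $\Delta\ge\Delta_0(\mathcal D)$, then for all $\bar\Delta$, $A$, $R\succ0$, $\gamma\in\mathbb R_+^N$ and $u\in\mathbb R^N$,*
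$$u^{\mathsf T}M(\gamma)u\ge c\sum_{d\in\mathcal D}\big\|S^{-1/2}G_d(u)S^{-1/2}\big\|_{\rm F}^2,\qquad S=A\Gamma A^{\mathsf T}+R. \tag{4}$$

*Proof:* See Appendix A. ∎

The second proposition removes the noise and the memory of the filter. It requires neither a lag condition nor an a priori bound on the iterates.

**Proposition 2.** *Under (A1)–(A3), the iterates are positive and satisfy*
$$\frac1{\gamma_l}=\frac1{\gamma_{l-1}}+b_lh(\gamma_{l-1})+\eta_l,\qquad \log\gamma_l=\log\gamma_{l-1}-b_l\Gamma_{l-1}h(\gamma_{l-1})+\eta_l', \tag{5}$$
*where $\sum\eta_l$ and $\sum\eta'_l$ converge almost surely (a.s.). If (A4) also holds, then a.s.*
$$\max_{l':\,t_{l'}\le t_l+2}\Big\|\sum_{l<r\le l'}\eta_r\Big\|=o(t_l^{-1/2}). \tag{6}$$

*Proof:* See Appendix B. ∎

The rate is described by a vector $v\in\mathbb R^N$ satisfying
$$(M_*v)[i]=0\quad(i\in F),\qquad v[i]>0\ \text{ and }\ v[i]\,(M_*v)[i]=\tfrac12\quad(i\in Z). \tag{7}$$
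For $\Delta\ge\Delta_0(\mathcal D)$, Lemma 3 shows that a solution exists and that $v[Z]$ is unique. If the model is identifiable, $v$ itself is unique.

**Theorem 1.** *Assume (A1)–(A3), and let $\Delta\ge\Delta_0(\mathcal D)$, which is no restriction when $D=\rho I$. Then the following hold a.s.*

*(a) The sequence $\gamma_l$ converges to a possibly random point of $\mathcal S$ whose support is exactly $F$. In particular, $\gamma_l\to\gamma_{\rm opt}$ if the model is identifiable.*

*(b) For every $i\in Z$, we have $\sqrt{t_l}\,\gamma_l[i]\to v[i]>0$.*

*(c) If the model is identifiable and (A4) holds, then $\sqrt{t_l}\,(\gamma_l-\gamma_{\rm opt})\to v$.*

*Proof:* See Appendix C. ∎

The theorem has the following consequences.

- The zero vector is not a possible limit unless $A\Gamma_{\rm opt}A^{\mathsf T}=0$. Convergence to a single point needs no rank condition.
- For all large $l$, the set $\{i:\gamma_l[i]>t_l^{-1/4}\}$ equals $F$. In an identifiable model, this is the true support.
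- In case (c), if $\gamma_{\rm opt}$ has a zero entry, then
$$\|\gamma_l-\gamma_{\rm opt}\|^2\sim\begin{cases}\|v\|^2/\log l,&\alpha=1,\\ (1-\alpha)\|v\|^2\,l^{-(1-\alpha)},&\alpha<1.\end{cases}$$
The larger exponents fitted in [1, Table II] therefore describe a transient.
- Strict positivity in (A2) cannot be dropped, although [1, Theorem 1] is stated for nonnegative $\gamma_0$. Take $D=0$, $R=I$, $\gamma_{\rm opt}=(1,1,0)$, $\gamma_0=(1,0,0)$ and $A=\left[\begin{smallmatrix}1&0&1\\0&1&1\end{smallmatrix}\right]$, so that $\mathrm{Rank}\{A\odot A\}=3$. The last two entries remain zero, and the first follows the scalar algorithm. By Theorem 1 with $m=N=1$, the limit is $(1,0,0)\notin\{0,\gamma_{\rm opt}\}$. This equilibrium is missed by [1, Lemma 2], and we use none of the analysis in [1].
- Without identifiability, the limit has the largest possible support. For $A=[1\ \ 1]$, $D=0$ and $\gamma_{\rm opt}=(1,0)$, it has two nonzero entries. So, contrary to a remark in [1], it can have more than $m$.

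For uncorrelated vectors, the measurement matrix may also change with time.

**Corollary 1.** *Let $D=0$, and replace $A$ by known, bounded, i.i.d. matrices $A_k$ that are independent of $(\epsilon_k)$. Constant matrices are allowed. Redefine*
$$\mathcal K=\{u:A_1\mathrm{Diag}\{u\}A_1^{\mathsf T}=0\text{ a.s.}\},\qquad M(\gamma)=\mathbb E\{B\circ B\},\quad B=A_1^{\mathsf T}(A_1\Gamma A_1^{\mathsf T}+R)^{-1}A_1 .$$
*Then Theorem 1 holds for every lag, without the last condition in (A3).*

*Proof:* See Appendix D. ∎

We finally show that the lag condition cannot be removed when the coefficients differ.

**Theorem 2.** *Let $|\mathcal D|\ge2\Delta+2$. There is an identifiable model with this set of coefficients such that, whenever (A1)–(A3) hold, $\liminf_l\|\gamma_l-\gamma_{\rm opt}\|>0$ a.s. Hence $\Delta_0(\mathcal D)\ge(|\mathcal D|-1)/2$.*

*Proof:* Take $m=1$, $N=|\mathcal D|$ and $a_i=1$, with each coefficient used once. Then $\mathcal K=\{0\}$. Since $N>2\Delta+1$, there is a vector $u$ with a positive entry such that
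$$\sum_iu[i](1-d_i^2)d_i^{\,r}=0,\qquad 0\le r\le2\Delta .$$
It follows that $\sum_iu[i]\phi_{i,\tau}\phi_{i,\tau}^{\mathsf T}=0$ for all $\tau\le\Delta$. By (3), $u^{\mathsf T}h\equiv0$. Proposition 2 then shows that $u^{\mathsf T}(1/\gamma_l)$ has a finite limit a.s.

Set $\gamma_{\rm opt}[i]=0$ if $u[i]>0$, and $\gamma_{\rm opt}[i]=1$ otherwise. Along any subsequence converging to $\gamma_{\rm opt}$, we would have $u^{\mathsf T}(1/\gamma_l)\to+\infty$. So no such subsequence exists. ∎

## IV. Conclusions

Under (A1)–(A3) and the lag condition, the sawtooth lag SBL algorithm converges for temporally correlated vectors, and its vanishing entries decay at the exact rate $t_l^{-1/2}$. The lag condition is vacuous for a common correlation coefficient and cannot be dropped in general. We have not determined the smallest admissible lag. The analysis also does not cover the separate approximate filter called the fixed lag scheme in [1], singular noise covariances, or time-varying matrices when $D\ne0$.

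## Appendix A: Proof of Proposition 1

Replacing $A$ by $S^{-1/2}A$ and $R$ by $S^{-1/2}RS^{-1/2}$ leaves $M(\gamma)$ unchanged. So assume $S=\sum_dG_d(\gamma)+R=I$.

Put $\mu=(1-\rho)/(1+\rho)$. The Toeplitz operator $\Omega_d$ has symbol
$$\pi_d(\omega)=\frac{1-d^2}{|1-de^{\mathrm i\omega}|^2}\in[\mu,1/\mu].$$
Hence $\mu I\preceq\Sigma\preceq\mu^{-1}I$ for $\Sigma=\Sigma(\gamma)$. Also, block $(j,j')$ of $\Sigma$ has norm at most $\rho^{|j-j'|}$.

Write $U_d=G_d(u)$, $H=\sum_d\Omega_d\otimes U_d$ and $X_d=\Sigma^{-1}(\beta_{d,\tau}\otimes I_m)$. Then
$$u^{\mathsf T}M(\gamma)u=\frac1{\bar\Delta}\sum_{\tau\in\mathcal T}q_\tau,\qquad q_\tau=\sum_d\mathrm{Tr}\{U_dX_d^{\mathsf T}HX_d\}.$$

*One coefficient.* Rotate $\mathbb R^m$ so that $G_\rho(\gamma)=\mathrm{Diag}\{\lambda_p\}$, with $0\le\lambda_p<1$. Then $\Sigma$ is the direct sum of the operators $B_p=\lambda_p\Omega_\rho+(1-\lambda_p)I$, and
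$$q_\tau=\sum_{p,p'}U_\rho[p,p']^2\;\beta_{\rho,\tau}^{\mathsf T}B_p^{-1}\Omega_\rho B_{p'}^{-1}\beta_{\rho,\tau}.$$
The operator $B_p^{-1}\Omega_\rho B_{p'}^{-1}$ is a function of $\Omega_\rho$. On $[\mu,1/\mu]$, that function is at least $x/\max(1,x)^2\ge\mu$. Since $\|\beta_{\rho,\tau}\|^2\ge1-\rho^2$, we get $q_\tau\ge(1-\rho)^2\|U_\rho\|_{\rm F}^2$ for every $\tau\ge0$. This proves (4) with $\Delta_0=0$.

*Several coefficients.* In this part, $C$ depends only on $\rho$. A tilde denotes the same object with the index $j$ ranging over $\mathbb Z$.

Choose $\theta>0$ such that $\rho e^\theta<1$ and $\sum_{r\ne0}\rho^{|r|}(e^{\theta|r|}-1)\le\mu/2$. By the Schur test, conjugating $\Sigma$ or $\tilde\Sigma$ by the weights $e^{\theta\min(|j-j'|,n)}$, with $j'$ and $n$ fixed, changes it by at most $\mu/2$ in norm. The conjugated inverse therefore has norm at most $2/\mu$. Letting $n\to\infty$ shows that block $(j,j')$ of either inverse has norm at most $(2/\mu)e^{-\theta|j-j'|}$.

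For a block column $X$, let $\|X\|_1=\sum_j\|X_j\|$. Both operators and their inverses are bounded by $C$ in this norm. Thus $\|X_d\|_1\le C$, and block $j$ of $\tilde X_d$ has norm at most $Ce^{-\theta|j-\tau|}$.

Split $\tilde X_d=X^++X^-$ into its parts on $j\ge0$ and $j<0$. Then $\|X^-\|_1\le Ce^{-\theta\tau}$. The rows $j\ge0$ of the equation defining $\tilde X_d$ give
$$X_d-X^+=\Sigma^{-1}(\tilde\Sigma X^-)^+ .$$
Extending $X_d$ by zeros, we obtain $\|X_d-\tilde X_d\|_1\le Ce^{-\theta\tau}$. Every block of $\tilde H$ has Frobenius norm at most $\sum_d\|U_d\|_{\rm F}$. Therefore
$$|q_\tau-\tilde q|\le C|\mathcal D|\,e^{-\theta\tau}\sum_d\|U_d\|_{\rm F}^2, \tag{8}$$
where $\tilde q$ does not depend on $\tau$.

The symbols of $\tilde\Sigma$ and $\tilde H$ are $\hat\Sigma=R+\sum_d\pi_dG_d(\gamma)\preceq\mu^{-1}I$ and $\hat H=\sum_d\pi_dU_d$. The Fourier transform of $\tilde\beta_{d,\tau}$ has squared modulus $\pi_d$. By Parseval's identity,
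$$\tilde q=\int_0^{2\pi}\mathrm{Tr}\{(\hat H\hat\Sigma^{-1})^2\}\frac{d\omega}{2\pi}\ge\mu^2\int_0^{2\pi}\|\hat H\|_{\rm F}^2\frac{d\omega}{2\pi}\ge\mu^2\lambda_{\mathcal D}\sum_d\|U_d\|_{\rm F}^2 .$$
Here $\lambda_{\mathcal D}$ is the least eigenvalue of the Gram matrix $[(1+dd')/(1-dd')]$ of the functions $\pi_d$. It is positive because these functions are linearly independent.

Finally, $\mathcal T$ is a terminal segment of $\{0,\dots,\Delta\}$. The average of $e^{-\theta\tau}$ over $\mathcal T$ is thus at most $C/(\Delta+1)$. By (8), inequality (4) holds with $c=\mu^2\lambda_{\mathcal D}/2$ once $\Delta\ge C|\mathcal D|/\lambda_{\mathcal D}$. ∎

## Appendix B: Proof of Proposition 2

We first bound the smoother for variances that change with age. Fix $\kappa>1$ with $\kappa\rho<1$.

A *profile* is a bounded nonnegative array $g=(g_{i,\tau})$. It is *$K$-regular* if $g_{i,\tau+j}\le K^2\kappa^{2j}g_{i,\tau}$ for all $i$ and all $\tau,j\ge0$. We identify a vector $\gamma$ with the constant profile, which is 1-regular. Define
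$$\Sigma_g=I\otimes R+\sum_{i,\tau}g_{i,\tau}\phi_{i,\tau}\phi_{i,\tau}^{\mathsf T},$$
$$\psi_{i,\tau}(g)=(1+g_{i,\tau})^{1/2}\Sigma_g^{-1}\phi_{i,\tau},\qquad \varrho_{i,\tau}(g)=(1+g_{i,\tau})\phi_{i,\tau}^{\mathsf T}\Sigma_g^{-1}\phi_{i,\tau}.$$

**Lemma 1.** *For each $K\ge1$, there are $C$ and $\vartheta>0$, with $e^{2\vartheta}\kappa\rho<1$, such that the following holds. Put*
$$\delta(g,g')=\sum_{i,\tau}e^{-\vartheta\tau}\frac{|g_{i,\tau}-g'_{i,\tau}|}{\sqrt{(1+g_{i,\tau})(1+g'_{i,\tau})}} .$$
*For $K$-regular $g,g'$, all $i$, all $\tau\le\Delta$ and all ages $j$,*
$$\|\psi_{i,\tau}(g)_j\|\le Ce^{-\vartheta j},\qquad \|\psi_{i,\tau}(g)_j-\psi_{i,\tau}(g')_j\|\le Ce^{-\vartheta j}\delta(g,g'),$$
$$0\le\varrho_{i,\tau}(g)\le C,\qquad|\varrho_{i,\tau}(g)-\varrho_{i,\tau}(g')|\le C\delta(g,g').$$

*Proof:* On $\ell^2(\mathbb N_0;\mathbb R^N)$, let $(\mathcal U\xi)_j=\xi_{j+1}$, let $\mathcal L=(I-D\mathcal U)^{-1}$, and let $\mathcal G$ be multiplication by $g$. Then $\Sigma_g=I\otimes R+\mathcal C\mathcal C^{\mathsf T}$, where
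$$\mathcal C=\big(I\otimes A(I-D^2)^{1/2}\big)\mathcal L\mathcal G^{1/2}$$
has columns $\sqrt{g_{i,\tau}}\,\phi_{i,\tau}$.

Let $\Theta$ multiply block $j$ by $e^{\theta j}$, with conjugation by $\Theta$ understood entrywise. For $e^{|\theta|}\rho<1$,
$$\Theta\mathcal L\Theta^{-1}=(I-e^{-\theta}D\mathcal U)^{-1}=\mathcal L\Big(I+(1-e^\theta)\sum_{j\ge1}e^{-\theta j}(D\mathcal U)^j\Big).$$
By regularity, $(D\mathcal U)^j\mathcal G^{1/2}=\mathcal G^{1/2}\mathcal V_j$ for a weighted shift $\mathcal V_j$ of norm at most $K(\kappa\rho)^j$. Choosing $\vartheta$ small, we get
$$\Theta\mathcal C\Theta^{-1}=\mathcal C(I+E_\theta),\qquad\|E_\theta\|\le\tfrac15\qquad(|\theta|\le2\vartheta). \tag{9}$$

Thus
$$\Sigma^\theta:=\Theta\Sigma_g\Theta^{-1}=I\otimes R+\mathcal C(I+E_\theta)(I+E_{-\theta})^{\mathsf T}\mathcal C^{\mathsf T}.$$
Since $\|\Sigma_g^{-1/2}\mathcal C\|\le1$, we have $\|\Sigma_g^{-1/2}\Sigma^\theta\Sigma_g^{-1/2}-I\|\le1/2$.

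For $0\le\theta\le2\vartheta$, the operator $\Theta^{-1}$ is bounded, and $\Sigma_g^{-1}\Theta^{-1}=\Theta^{-1}(\Sigma^\theta)^{-1}$. Hence finitely supported $p,q$ satisfy
$$|q^{\mathsf T}\Sigma_g^{-1}p|\le2\,\|\Sigma_g^{-1/2}\Theta^{-1}q\|\,\|\Sigma_g^{-1/2}\Theta p\|. \tag{10}$$

Next, $e^{\mp\theta\tau}\|\Sigma_g^{-1/2}\Theta^{\pm1}\phi_{i,\tau}\|$ is at most $C$, because $\Sigma_g\succeq I\otimes R$. By (9), it is also at most $\frac65g_{i,\tau}^{-1/2}$. Substituting in (10) gives, for all $\tau,\tau'\ge0$,
$$\|(\Sigma_g^{-1}\phi_{i,\tau})_j\|\le\frac{Ce^{-\vartheta(j-\tau)}}{\sqrt{1+g_{i,\tau}}},\qquad|\phi_{i',\tau'}^{\mathsf T}\Sigma_g^{-1}\phi_{i,\tau}|\le\frac{Ce^{-2\vartheta(\tau'-\tau)}}{\sqrt{(1+g_{i,\tau})(1+g_{i',\tau'})}}. \tag{11}$$
This proves the two size bounds.

For the differences, put $a=1+g_{i,\tau}$ and $a'=1+g'_{i,\tau}$, and assume by symmetry that $a\le a'$. The resolvent identity reads
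$$(\Sigma_g^{-1}-\Sigma_{g'}^{-1})\phi_{i,\tau}=\sum_{i',\tau'}(g'_{i',\tau'}-g_{i',\tau'})\,\big(\phi_{i',\tau'}^{\mathsf T}\Sigma_{g'}^{-1}\phi_{i,\tau}\big)\,\Sigma_g^{-1}\phi_{i',\tau'} .$$
By (11), block $j$ of this vector has norm at most $Ce^{-\vartheta j}\delta(g,g')/\sqrt{a'}$. Its inner product with $\phi_{i,\tau}$ has modulus at most $C\delta(g,g')/\sqrt{aa'}$. The change in the normalizing factors is controlled by
$$1-\sqrt{a/a'}\le1-a/a'\le(a'-a)/\sqrt{aa'}\le e^{\vartheta\Delta}\delta(g,g').$$
Together, these give the difference bounds. ∎

*Proof of Proposition 2:* The constants $C$ below are deterministic, whereas $O(\cdot)$ may hide constants that depend on the sample path.

*Step 1: Form of the update.* Posterior variances are positive because $R\succ0$. So (2) gives $\gamma_l>0$ and $\gamma_l\ge(1-b_l)\gamma_{l-1}$.

Let $g^l$ list the working variances at update $l$ by age, with value zero at times $k\le0$. Since $1-b_l\ge\kappa^{-2}$ for large $l$, all the $g^l$ are $K$-regular for one finite random $K$. By a countable union, it suffices to fix $K$ and work on the event where this holds.

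Put $Y_l=(y_{n_l},\dots,y_1,0,\dots)$ and
$$W_i(g,Y)=\frac1{\bar\Delta}\sum_{\tau\in\mathcal T}\Big[\varrho_{i,\tau}(g)-\big(\psi_{i,\tau}(g)^{\mathsf T}Y\big)^2\Big].$$
In the working model, a normalized innovation with variance $x$ and response $\phi$ has conditional second moment
$$x-x^2\phi^{\mathsf T}\Sigma_{g^l}^{-1}\phi+x^2(\phi^{\mathsf T}\Sigma_{g^l}^{-1}Y_l)^2 .$$
Hence
$$\gamma_l[i]=\gamma_{l-1}[i]\Big(1-b_l\frac{\gamma_{l-1}[i]}{1+\gamma_{l-1}[i]}W_i(g^l,Y_l)\Big). \tag{12}$$

Extend the i.i.d. sequence $\epsilon_k$ to all $k\in\mathbb Z$. Let $\bar Y_l$ list by age the stationary measurements that it generates. Their covariance is $\Sigma_*$, so (3) gives
$$\mathbb E\,W_i(\gamma,\bar Y_l)=(1+\gamma[i])\,h(\gamma)[i]. \tag{13}$$

Set $V_l=1+\sum_{j\ge0}e^{-\vartheta j}\|\epsilon_{n_l-j}\|^2$. This sequence is stationary and square integrable, so $\sum b_l^2V_l^2<\infty$ a.s. In the norm $\sum_je^{-\vartheta j}\|Y_j\|$, both $Y_l$ and $\bar Y_l$ are bounded by $CV_l^{1/2}$, and their difference is $O(e^{-\vartheta l})$. Lemma 1 now gives $|W_i(g^l,Y_l)|\le CV_l$. Consequently,
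$$\Lambda_l:=\max_i\big|\log(\gamma_l[i]/\gamma_{l-1}[i])\big|=O(b_lV_l),\qquad\sum\Lambda_l^2<\infty .$$
Expanding (12), we find
$$\frac1{\gamma_l[i]}-\frac1{\gamma_{l-1}[i]}=\frac{b_lW_i(g^l,Y_l)}{1+\gamma_{l-1}[i]}+O(b_l^2V_l^2),\qquad \log\frac{\gamma_l[i]}{\gamma_{l-1}[i]}=-\frac{b_l\gamma_{l-1}[i]W_i(g^l,Y_l)}{1+\gamma_{l-1}[i]}+O(b_l^2V_l^2). \tag{14}$$

*Step 2: Freezing the past.* The profiles $g^l$ and $\gamma_{l-1}$ agree at ages $\tau\le\Delta$. An age $\Delta<\tau<n_l$ carries $\gamma_{l-1-r}$ for some $1\le r\le\tau$. Its term in $\delta(g^l,\gamma_{l-1})$ is
$$e^{-\vartheta\tau}\,2\sinh(x/2)\le e^{-\vartheta\tau}xe^{x/2},\qquad\text{where } 0\le x\le\Lambda_{l-r}+\dots+\Lambda_{l-1}\le\vartheta r+O(1).$$
The ages $\tau\ge n_l\ge l$ contribute $O(e^{-\vartheta l/2})$ in total, because $\gamma_{l-1}=O(e^{\vartheta l})$. Therefore $\delta(g^l,\gamma_{l-1})=O(\varepsilon_l)$, where
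$$\varepsilon_l=e^{-\vartheta l/2}+\sum_{r=1}^{l-1}e^{-\vartheta r/2}\Lambda_{l-r}.$$
Young's convolution inequality gives $\sum\varepsilon_l^2<\infty$.

By Lemma 1, replacing $W_i(g^l,Y_l)$ by $W_i(\gamma_{l-1},\bar Y_l)$ in (14) causes an error $O(b_lV_l\varepsilon_l)$. These errors are summable by the Cauchy–Schwarz inequality.

*Step 3: Averaging.* Let $\chi(x)$ be $1/(1+x)$ or $x/(1+x)$. In either case, $\gamma\mapsto\chi(\gamma[i])$ is bounded and Lipschitz with respect to $\delta$. Put
$$\xi_l(\gamma)=\chi(\gamma[i])\big(W_i(\gamma,\bar Y_l)-\mathbb EW_i(\gamma,\bar Y_l)\big).$$
By (13) and (14), it remains to prove that $\sum b_l\xi_l(\gamma_{l-1})$ converges.

Let $\mathcal F_l=\sigma(\epsilon_k:k\le n_l)$, so that $\gamma_l$ is $\mathcal F_l$-measurable for $l\ge1$. Write
$$\psi_{i,\tau}(\gamma)^{\mathsf T}\bar Y_l=\sum_{j\ge0}c_j(\gamma)^{\mathsf T}\epsilon_{n_l-j}.$$
Lemma 1 and $\rho<e^{-\vartheta}$ show that $c_j$ has size and $\delta$-Lipschitz constant at most $Ce^{-\vartheta j}$.

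For $r\ge1$, the $\mathcal F_l$-measurable part of $\psi_{i,\tau}(\gamma)^{\mathsf T}\bar Y_{l+r}$ is $X=\sum_{j\ge r\bar\Delta}c_j(\gamma)^{\mathsf T}\epsilon_{n_{l+r}-j}$. Its size and Lipschitz constant are at most $Ce^{-\vartheta r}V_l^{1/2}$. The remaining part is centered and independent of $\mathcal F_l$. So the centered square has conditional mean $X^2-\mathbb EX^2$. It follows that
$$\nu_l(\gamma)=\sum_{r\ge1}\mathbb E\{\xi_{l+r}(\gamma)\mid\mathcal F_l\}$$
has size and Lipschitz constant at most $CV_l$.

For $l\ge2$, the variables $\zeta_l=(\xi_l+\nu_l-\nu_{l-1})(\gamma_{l-1})$ are martingale differences, and $|\zeta_l|\le C(V_l+V_{l-1})$. These facts involve only constant profiles, so they hold on the whole sample space. Now
$$\begin{aligned}b_l\xi_l(\gamma_{l-1})={}&b_l\zeta_l+\big[b_l\nu_{l-1}(\gamma_{l-1})-b_{l+1}\nu_l(\gamma_l)\big]\\&+(b_{l+1}-b_l)\nu_l(\gamma_l)+b_l\big[\nu_l(\gamma_l)-\nu_l(\gamma_{l-1})\big].\end{aligned} \tag{15}$$
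Each of the four terms has a convergent sum a.s.:

- The first sums to an $L^2$-bounded martingale.
- The second telescopes, and its boundary term tends to zero.
- The third is absolutely summable, since $\sum|b_{l+1}-b_l|\,\mathbb EV_l<\infty$.
- The fourth is $O(b_lV_l\Lambda_l)$, which is summable.

This proves the first assertion.

*Step 4: Short sums.* Assume (A4), and let $\sigma>0$ be arbitrary. The Borel–Cantelli lemma gives $V_l=O(l^\sigma)$. Hence all the absolutely summable errors above are $O(b_ll^{-\alpha+\sigma})$, and the boundary terms in (15) are $O(l^{-\alpha+\sigma})$. Their total over a window in (6) is $O(l^{-\alpha+\sigma})$.

Over such a window, $\sum b_r^2\le2b_l$. For each $q\ge2$, the Burkholder and Doob inequalities [19] bound the $q$th moment of the largest partial sum of $b_r\zeta_r$ by $C_qb_l^{q/2}$. By Borel–Cantelli, this largest sum is $O(l^{-\alpha/2+\sigma})$. Since $t_l=O(l^{1-\alpha}\log l)$ and $\alpha>1/2$, (6) follows. ∎

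## Appendix C: Proof of Theorem 1

We begin with two lemmas. Throughout, $\Delta\ge\Delta_0(\mathcal D)$ and $e(\gamma)=\|\Pi(\gamma-\gamma_{\rm opt})\|$.

**Lemma 2.** *There are $c,C>0$ such that, for all $\gamma\in\mathbb R_+^N$ and $u\in\mathbb R^N$:*

*(i) $M(\gamma)=\Pi M(\gamma)\Pi$ and $u^{\mathsf T}M_*u\ge c\|\Pi u\|^2$;*

*(ii) $(\gamma-\gamma_{\rm opt})^{\mathsf T}h(\gamma)\ge c\min\{1,e(\gamma)^2\}$;*

*(iii) $\|h(\gamma)\|\le C$ and $\|h(\gamma)-M_*(\gamma-\gamma_{\rm opt})\|\le Ce(\gamma)^2$.*

*Proof:* If $u\in\mathcal K$, then $\sum_iu[i]\phi_{i,\tau}\phi_{i,\tau}^{\mathsf T}=0$ for every $\tau$. So $M(\gamma)u=0$ and $u^{\mathsf T}M(\gamma)=0$.

We have $\sum_d\|G_d(u)\|_{\rm F}^2\ge c\|\Pi u\|^2$ and $\|A\Gamma A^{\mathsf T}+R\|\le C(1+e(\gamma))$. Thus (4) gives
$$u^{\mathsf T}M(\gamma)u\ge\frac{c\|\Pi u\|^2}{(1+e(\gamma))^2}, \tag{16}$$
which proves (i) and (ii).

The bound on $h$ follows from (3) and $\|\Sigma^{-1}\|\le\|R^{-1}\|$. Replacing both inverses in (3) by $\Sigma_*^{-1}$ gives $M_*(\gamma-\gamma_{\rm opt})$. Both $\|\Sigma-\Sigma_*\|$ and $\|\Sigma^{-1}-\Sigma_*^{-1}\|$ are at most $Ce(\gamma)$, so (iii) follows. ∎

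The next lemma is a nonsymmetric version of the matrix scaling problem of [20]. Its proof uses the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [21]: closed sets indexed by the vertices of a simplex have a common point if every face is covered by the sets indexed by its own vertices.

**Lemma 3.** *System (7) has a solution, and $v[Z]$ is unique. If the model is identifiable, then $v$ is unique and the submatrix $M_{FF}$ of $M_*$ satisfies $x^{\mathsf T}M_{FF}x\ge c\|x\|^2$.*

*Proof:* If $Z$ is empty, $v=0$ is a solution. Suppose that $Z$ is not empty.

By Lemma 2(i), a left null vector of $M_{FF}$, extended by zeros, lies in $\mathcal K$. It therefore annihilates $M_{FZ}$. So the range of $M_{FZ}$ lies in that of $M_{FF}$.

For $x\in\mathbb R^Z$, define $v_x$ by $v_x[Z]=x$ and $v_x[F]=-M_{FF}^\dagger M_{FZ}x$, where $\dagger$ denotes the pseudoinverse. Then $(M_*v_x)[F]=0$. If $x\ge0$ and $x\ne0$, then $v_x\notin\mathcal K$. Otherwise, adding a small multiple of $v_x$ to a point of $\mathcal S$ with support $F$ would enlarge its support within $\mathcal S$. Hence $v_x^{\mathsf T}M_*v_x>0$.

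On the probability simplex in $\mathbb R^Z$, consider the continuous functions
$$\varphi_i(x)=\frac{x[i]\,(M_*v_x)[i]}{v_x^{\mathsf T}M_*v_x},\qquad i\in Z.$$
They sum to one, and $\varphi_i(x)=0$ when $x[i]=0$. The sets $\{\varphi_i\ge1/|Z|\}$ thus satisfy the KKM condition. At a common point, every $\varphi_i$ equals $1/|Z|$, and so $x>0$. A positive multiple of $v_x$ solves (7).

If $v$ and $v'$ are two solutions, then
$$c\|\Pi(v-v')\|^2\le(v-v')^{\mathsf T}M_*(v-v')=-\sum_{i\in Z}\frac{(v[i]-v'[i])^2}{2v[i]v'[i]} .$$
So $v-v'$ lies in $\mathcal K$ and is supported on $F$. In an identifiable model, $F$ is the support of $\gamma_{\rm opt}$, and $\mathcal K$ contains no nonzero vector supported on $F$. This gives both remaining claims. ∎

*Proof of parts (a) and (b):* Fix a sample path on which Proposition 2 holds. The rest of the argument is deterministic, and $l$ is always large.

Choose any $\gamma^\circ\in\mathcal S$ with support $F$, and define
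$$p_l=\gamma^\circ+\frac v{\sqrt{t_l}}>0,\qquad u_l[i]=\frac{p_l[i]}{\gamma_l[i]},\qquad\Phi_l=\sum_i\big(u_l[i]-1-\log u_l[i]\big).$$
Then $\Phi_l\ge0$ and $u_l[i]\le2(1+\Phi_l)$.

*Step 1: Increment of $\Phi_l$.* We have the identity
$$\begin{aligned}\Phi_l-\Phi_{l-1}={}&p_l^{\mathsf T}\Big(\frac1{\gamma_l}-\frac1{\gamma_{l-1}}\Big)+\mathbf 1^{\mathsf T}(\log\gamma_l-\log\gamma_{l-1})\\&+\sum_i\Big[\Big(\frac{p_l[i]}{p_{l-1}[i]}-1\Big)u_{l-1}[i]-\log\frac{p_l[i]}{p_{l-1}[i]}\Big].\end{aligned}$$
The ratio $p_l[i]/p_{l-1}[i]$ equals $1-b_l/(2t_{l-1})+O(b_l^2)$ on $Z$, and $1+O(b_lt_{l-1}^{-3/2})$ on $F$. Both error terms are summable. Using (5) and the boundedness of $h$, we obtain
$$\Phi_l\le\Phi_{l-1}-b_lJ_{l-1}+\alpha_l(1+\Phi_{l-1})+\omega_l, \tag{17}$$
where $\alpha_l\ge0$ is summable, $\omega_l=p_l^{\mathsf T}\eta_l+\mathbf 1^{\mathsf T}\eta_l'$, and
$$J_l=(\gamma_l-p_l)^{\mathsf T}h(\gamma_l)+\frac1{2t_l}\sum_{i\in Z}(u_l[i]-1).$$
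Each entry of $p_l$ is bounded and monotone, so $\sum\omega_l$ converges by Abel's test.

*Step 2: Lower bound on $J_l$.* Put
$$x_l=\|\Pi(\gamma_l-p_l)\|,\qquad\Psi_l=x_l^2+\sum_{i\in Z}\frac{(u_l[i]-1)^2}{u_l[i]} .$$
We claim that
$$J_l\ge\frac{\min\{1,\Psi_l\}}{2t_l}-\frac{C}{t_l^2}. \tag{18}$$
Drop the index $l$, write $e=e(\gamma)$, and fix a small $e_0\in(0,1)$. Note that $|x-e|\le\|v\|/\sqrt t$.

If $e\ge e_0$, Lemma 2 gives $J\ge ce_0^2-C/\sqrt t-N/(2t)$. This implies (18) for large $t$.

If $e<e_0$, then $x\le2e_0$ for large $t$. Lemma 2 gives
$$(\gamma-p)^{\mathsf T}h(\gamma)\ge cx^2+t^{-1/2}(\gamma-p)^{\mathsf T}M_*v-Cxe^2 .$$
By (7), the middle term equals $\frac1{2t}\sum_{i\in Z}(1/u[i]-1)$. Since $e^2\le2x^2+2\|v\|^2/t$, a sufficiently small $e_0$ makes $Cxe^2\le cx^2/2+C'/t^2$. Therefore
$$J\ge\frac c2x^2+\frac1{2t}\sum_{i\in Z}\Big(u[i]+\frac1{u[i]}-2\Big)-\frac{C'}{t^2},$$
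and (18) follows.

*Step 3: Identification of the limit.* Let $B$ bound the moduli of all tails of $\sum\omega_l$. Set
$$\Phi'_l=1+\Phi_l+B+\sum_{r>l}\omega_r\ \ge\ 1+\Phi_l .$$
By (17) and (18), for a summable sequence $\alpha_l'\ge0$,
$$\Phi_l'\le(1+\alpha_l')\Phi'_{l-1}-\frac{b_l}{2t_{l-1}}\min\{1,\Psi_{l-1}\}.$$
Thus $\Phi'_l$ converges, and so does $\Phi_l$. The subtracted terms are summable. Since $\sum b_l/t_{l-1}=\infty$, we have $\Psi_l\to0$ along a subsequence.

Boundedness of $\Phi_l$ keeps every $u_l[i]$ in a compact subset of $(0,\infty)$. Along a further subsequence, $\gamma_l$ therefore converges to a point $\gamma_\infty$ with support exactly $F$. As $x_l\to0$ on this subsequence, $\gamma_\infty\in\mathcal S$.

Repeat the argument with $\gamma^\circ=\gamma_\infty$. The new sequence $\Phi_l$ also converges. The ratios $u_l[Z]$ are unchanged, so the new $\Phi_l$ tends to zero along the chosen subsequence. Its limit is therefore zero, and $u_l[i]\to1$ for every $i$. On $F$, this says that $\gamma_l[i]\to\gamma_\infty[i]$. On $Z$, it says that $\sqrt{t_l}\,\gamma_l[i]\to v[i]$. ∎

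*Proof of part (c):* Now $\gamma^\circ=\gamma_{\rm opt}$. Put $s_l=(1/\gamma_l-1/p_l)[F]$, and let $Q$ be the restriction of $\Gamma_{\rm opt}^2$ to $F$. By parts (a) and (b), $s_l\to0$ and
$$(\gamma_l-p_l)[F]=-Qs_l+o(\|s_l\|),\qquad(\gamma_l-p_l)[Z]=o(t_l^{-1/2}).$$
Use (5), Lemma 2(iii), the equation $(M_*v)[F]=0$, and the bound $(1/p_l-1/p_{l-1})[F]=O(b_lt_l^{-3/2})$. They give
$$s_l=(I-b_lM_{FF}Q)s_{l-1}+b_l\,o\big(\|s_{l-1}\|+t_l^{-1/2}\big)+\eta_l[F].$$
By Lemma 3, for large $l$ the matrix $I-b_lM_{FF}Q$ contracts the norm $|s|=(s^{\mathsf T}Qs)^{1/2}$ by a factor $1-cb_l$.

Given $l$, let $l'$ be the first index with $t_{l'}\ge t_l+1$. For $l\le r\le l'$, put $\tilde s_r=s_r-\sum_{l<r'\le r}\eta_{r'}[F]$. By (6), uniformly over $l<r\le l'$,
$$|\tilde s_r|\le(1-cb_r/2)|\tilde s_{r-1}|+b_r\,o(t_l^{-1/2}).$$
Iterating, and using (6) again, we get
$$\max_{l\le r\le l'}|s_r|\le|s_l|+o(t_l^{-1/2}),\qquad|s_{l'}|\le e^{-c/2}|s_l|+o(t_l^{-1/2}).$$
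Since $t_{l'}/t_l\to1$, applying these bounds over consecutive windows yields $\sqrt{t_l}\,|s_l|\to0$. Hence $\sqrt{t_l}\,(\gamma_l-p_l)\to0$, which is (c). ∎

## Appendix D: Proof of Corollary 1

Appendix C uses only Lemma 2 and Proposition 2, so we verify these two results.

With $S=A_1\Gamma A_1^{\mathsf T}+R$, we have
$$u^{\mathsf T}M(\gamma)u=\mathbb E\,\big\|S^{-1/2}A_1\mathrm{Diag}\{u\}A_1^{\mathsf T}S^{-1/2}\big\|_{\rm F}^2 .$$
The matrix $M(\gamma)$ is symmetric and annihilates $\mathcal K$. Boundedness of $A_1$ gives $\|S\|\le C(1+e(\gamma))$ a.s., so (16) holds. Lemma 2(iii) follows as before, after taking an expectation over $A_1$.

Let $a_{k,i}$ be column $i$ of $A_k$, and put $S_k=A_k\Gamma_{l-1}A_k^{\mathsf T}+R$. The update is (12), with $W_i(g^l,Y_l)$ replaced by
$$\frac{1+\gamma_{l-1}[i]}{\bar\Delta}\sum_{k=k_l+1}^{k_{l+1}}\Big[a_{k,i}^{\mathsf T}S_k^{-1}a_{k,i}-\big(a_{k,i}^{\mathsf T}S_k^{-1}y_k\big)^2\Big].$$
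We have $a_{k,i}^{\mathsf T}S_k^{-1}a_{k,i}\le\min\{C,1/\gamma_{l-1}[i]\}$. By the Cauchy–Schwarz inequality, the displayed quantity has modulus at most $C\sum_k(1+\|y_k\|^2)$, where the sum is over block $l$. For all large $l$, its conditional mean given the earlier blocks is $(1+\gamma_{l-1}[i])h(\gamma_{l-1})[i]$.

Thus (14) holds, and the centered terms are already martingale differences with bounded variance. Steps 2 and 3 of Appendix B reduce to martingale convergence, which does not need the last condition in (A3). Step 4 is unchanged. ∎
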